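# Robust Active Distillation via a Prefix-Sum Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

A student model that pays for each teacher label should query points that are informative and that the teacher labels correctly. Baykal et al. (2023) model this choice as a zero-sum game against an adversary who places the teacher's mistakes, and their main theorem gives an optimal sampling distribution in closed form. Their proof locates the value of the game between two consecutive gains, analyzes the points on each side of this cutoff, and invokes the Minimax Theorem. We show that none of these steps is needed. The full theorem follows from three displayed lines and one observation: if the positive terms of a sequence come first, then their total is its largest prefix sum. Ties and boundary cases need no separate treatment. The same lines also solve the game when the theorem's bound on the number of mistakes fails.

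## 1 Introduction

In active distillation, a small student is trained on labels requested from a large teacher. The requests are expensive, and the answers are least reliable on the hard points from which the student has the most to learn. Robust Active Distillation (RAD) (Baykal et al., 2023) handles this conflict by sampling from the distribution with the best worst-case gain when $m$ of the $n$ candidates are mislabeled. The method rests on their Theorem 1, which identifies this distribution by maximizing a ratio of prefix sums.

Games of this kind were studied earlier as models of attack and defense (Dresher, 1961; Vorob'ev, 1968), with the sampler as attacker and the adversary as defender. The ORIGAMI algorithm (Kiekintveld et al., 2009) computes the defender's strategy by growing a set of equally attractive targets, and Lerma et al. (2011) give faster algorithms. The ratio used by RAD appears in Shi et al. (2018, Eq. (20)), who find the right set by binary search. Emadi & Bhattacharya (2020) treat zero losses and several simultaneous attacks through perturbation arguments. The same ratio also gives the threshold for projection onto a simplex or a weighted $\ell_1$ ball (Wang & Carreira-Perpiñán, 2013; Condat, 2016; Perez et al., 2020).

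We give a shorter proof of the RAD theorem than any we know of. The two strategies in it are those of Baykal et al., and what changes is the proof that they are optimal. For this we borrow two standard devices. One is to clear the denominator of an optimal ratio (Dinkelbach, 1967). The other is to compare partial sums with the sum of positive parts, as is done for simplex projection (Condat, 2016). Our contributions are:

1. A complete proof of the theorem with no auxiliary lemma, case analysis, or appeal to an outside result.
2. An extension, by the same argument, to every number of mistakes $m\in[0,n]$.

## 2 Problem Statement

Write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$, and
$$\Delta_s=\Big\{q\in[0,1]^n:\ \sum_{i\in[n]}q_i=s\Big\}.$$

### 2.1 The Sampling Game

Querying point $i$ earns a gain $g_i>0$ if the teacher is right and costs a loss $\ell_i\ge0$ if it is wrong. Let $m\in[0,n]$ be the number of mistakes, which need not be an integer. The sampler picks a distribution $p$, and the adversary picks a correctness vector $c$. The problem of Baykal et al. is
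$$\max_{p\in\Delta_1}\ \min_{c\in\Delta_{n-m}}\ \sum_{i\in[n]}p_i\big(g_ic_i-(1-c_i)\ell_i\big).\tag{1}$$

### 2.2 Research Gap

The known solution is supported on the $k^*$ largest gains, where $k^*$ maximizes a certain ratio. Call the maximum $v$. The central step of the original proof is to show that $g_{k^*}\ge v\ge g_{k^*+1}$, by comparing the ratio at $k^*$ with each of its neighbors. The adversary's feasibility and payoff are then checked by splitting the points at $k^*$.

Yet the adversary only has to hold every point's payoff down to $v$, a task that does not refer to $k^*$. Can we see directly from the definition of $v$ that this takes exactly $m$ mistakes? The next section shows that we can.

## 3 A Direct Proof

### 3.1 Background

Set $d_i=g_i+\ell_i>0$, and describe the adversary by its mistakes $z_i=1-c_i$. Then $c\in\Delta_{n-m}$ if and only if $z\in\Delta_m$, and (1) reads
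$$\max_{p\in\Delta_1}\ \min_{z\in\Delta_m}\ \mathrm{Obj}(p,z),\qquad \mathrm{Obj}(p,z)=\sum_{i\in[n]}p_i\,(g_i-d_iz_i).\tag{2}$$
This form suggests both strategies. If $p_i$ is proportional to $1/d_i$ on its support, then a mistake does the same damage at every point of the support. To cap the payoff of point $i$ at $v$, the adversary must spend $(g_i-v)^+/d_i$.

### 3.2 Our Approach

**Theorem 1** (Baykal et al., 2023)**.** *Let $g_1\ge\dots\ge g_n>0$ and $\ell_1,\dots,\ell_n\ge0$. Put*
$$G_k=\sum_{i\le k}\frac{g_i}{d_i},\qquad H_k=\sum_{i\le k}\frac1{d_i},\qquad v=\max_{k\in[n]}\frac{G_k-m}{H_k},$$
*and let $k^*$ be any index attaining the maximum. If $G_n\ge m$, then*
$$p_i^*=\begin{cases}1/(H_{k^*}d_i),& i\le k^*,\\ 0,& i>k^*\end{cases}$$
*is an optimal solution of (1), with objective value $v$. Given the sorted gains, it can be computed in $O(n)$ time.*

*Proof.* The definition of $H_{k^*}$ gives $p^*\in\Delta_1$. For every $z\in\Delta_m$,
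$$\mathrm{Obj}(p^*,z)=\frac{G_{k^*}-\sum_{i\le k^*}z_i}{H_{k^*}}\ \ge\ \frac{G_{k^*}-m}{H_{k^*}}=v.\tag{3}$$

Now let $z_i^*=(g_i-v)^+/d_i$. The gains are sorted, so the positive terms of the sequence $(g_i-v)/d_i$ come first, and their total is its largest prefix sum. With $G_0=H_0=0$, this gives
$$\sum_{i\in[n]}z_i^*=\max_{0\le k\le n}\ \sum_{i\le k}\frac{g_i-v}{d_i}=\max_{0\le k\le n}\,(G_k-vH_k)=m.\tag{4}$$
The last equality is the definition of $v$ with denominators cleared: $G_k-vH_k\le m$ for all $k$, with equality at $k^*$.

Since $G_n\ge m$, we have $v\ge0$, and so $0\le z_i^*\le g_i/d_i\le1$. Hence $z^*\in\Delta_m$. For every $p\in\Delta_1$,
$$\mathrm{Obj}(p,z^*)=\sum_{i\in[n]}p_i\min\{g_i,v\}\ \le\ v.\tag{5}$$

Thus $p^*$ guarantees $v$ by (3), and no distribution guarantees more by (5). One pass with running sums $G_k,H_k$ finds $k^*$, and a second pass writes out $p^*$. ∎

**Relative losses.** RAD takes each loss proportional to the corresponding gain. Substituting $\ell_i=wg_i$ gives $G_k=k/(1+w)$ and $H_k=S_k/(1+w)$, where $S_k=\sum_{i\le k}1/g_i$. Theorem 1 then yields the RAD sampling rule.

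**Corollary 2.** *Let $g_1\ge\dots\ge g_n>0$ and $\ell_i=wg_i$, where $w\ge0$ and $(1+w)m\le n$. The optimal value of (1) is*
$$\max_{k\in[n]}\frac{k-(1+w)m}{S_k}.$$
*For any maximizer $k^*$, it is attained by $p_i^*=1/(g_iS_{k^*})$ for $i\le k^*$ and $p_i^*=0$ for $i>k^*$.*

**The default weight.** The choice $w=1-m/n$ of Baykal et al. always meets the hypothesis, since then $(1+w)m=n-(n-m)^2/n$.

## 4 Results

### 4.1 Comparison with the Original Proof

The table sets the steps of the full proof in Appendix C.1 of Baykal et al. (2023) against ours.

| Step in the original proof | Here |
|---|---|
| Find the adversary's exact best response to $p^*$ | The bound $\sum_{i\le k^*}z_i\le m$ in (3) |
| Prove $v\ge g_{k^*+1}$ by a mediant inequality, adding a dummy point if $k^*=n$ | Not needed |
| Prove $v\le g_{k^*}$ by a second mediant inequality | Not needed |
| Check the adversary's feasibility by splitting at $k^*$ | Identity (4) and $v\ge0$ |
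| Find the sampler's best response by splitting at $k^*$ | The bound $\min\{g_i,v\}\le v$ in (5) |
| Apply the Minimax Theorem | Not needed |

The last saving is minor, because the original argument needs only the trivial inequality $\max\min\le\min\max$. The main saving is (4). It uses the maximality of $v$ over all prefixes at once, so we never have to determine where the gains cross $v$, or show that they do so at $k^*$.

**Example.** Take $g=(1,\frac12,\frac13,\frac14)$, $\ell=0$ and $m=1$. The four ratios are $0,\frac13,\frac13,\frac3{10}$, so $v=\frac13$ and there are two maximizers. The sequence in (4) is $(\frac23,\frac13,0,-\frac13)$, whose largest prefix sum is $1=m$. The single vector $z^*=(\frac23,\frac13,0,0)$ certifies both of the resulting distributions, $(\frac13,\frac23,0,0)$ and $(\frac16,\frac13,\frac12,0)$.

### 4.2 Any Number of Mistakes

The hypothesis $G_n\ge m$ served only to ensure that $z_i^*\le1$. Without it, the adversary may be unable to push some point's payoff down to $v$, even by mislabeling that point with certainty. This is the case of a fully covered target in security games (Kiekintveld et al., 2009), and it adds one term to the formula.

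**Theorem 3.** *Let $g_1\ge\dots\ge g_n$ and $\ell_1,\dots,\ell_n$ be real numbers with all $d_i>0$, and let $m\in[0,n]$. Define $v$ and $p^*$ as in Theorem 1, and let $j$ be an index of smallest loss. The optimal value of (1) is $\max\{v,-\ell_j\}$. It is attained by $p^*$ if $v\ge-\ell_j$, and by the point mass at $j$ otherwise.*

The proof, given in Appendix A, caps the payoffs at $\max\{v,-\ell_j\}$ in place of $v$.

The second case does occur. For $n=m=2$ and $g=\ell=(1,\frac12)$, the distribution $p^*=(\frac13,\frac23)$ earns $v=-\frac23$, whereas always choosing the second point earns $-\frac12$. In particular, the condition $(1+w)m\le n$ in Corollary 2, which the original corollary leaves implicit, cannot simply be dropped.

## 5 Conclusion

Once its denominator is cleared, the formula for the value of the RAD game says that a certain sequence has largest prefix sum $m$. The positive part of that sequence is then a feasible adversary, and it certifies that the RAD distribution is optimal.

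**Limitations and future work.** Like the original theorem, our argument concerns a single query. For a batch of size $b$, the sampler chooses from $\Delta_b$, and scaling (3) and (5) shows that $bp^*$ is optimal whenever its entries are at most $1$. We do not address whether an equally short argument exists when this condition fails.

## Reproducibility Statement

No claim depends on experiments or machine computation. Theorem 1 is proved in full in Section 3.2 and Theorem 3 in Appendix A. Neither proof relies on a cited result.

## References

C. Baykal, K. Trinh, F. Iliopoulos, G. Menghani, and E. Vee. Robust active distillation. In *ICLR*, 2023. arXiv:2210.01213.

L. Condat. Fast projection onto the simplex and the $\ell_1$ ball. *Mathematical Programming*, 158:575–585, 2016.

W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 13(7):492–498, 1967.

M. Dresher. *Games of Strategy: Theory and Applications*. Prentice-Hall, 1961.

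H. Emadi and S. Bhattacharya. On the characterization of saddle point equilibrium for security games with additive utility. arXiv:2007.14478, 2020.

C. Kiekintveld, M. Jain, J. Tsai, J. Pita, F. Ordóñez, and M. Tambe. Computing optimal randomized resource allocations for massive security games. In *AAMAS*, pp. 689–696, 2009.

O. Lerma, V. Kreinovich, and C. Kiekintveld. Linear-time resource allocation in security games with identical fully protective resources. In *AAAI Workshop on Applied Adversarial Reasoning and Risk Modeling*, 2011.

G. Perez, S. Ament, C. Gomes, and M. Barlaud. Efficient projection algorithms onto the weighted $\ell_1$ ball. arXiv:2009.02980, 2020.

Z. R. Shi, Z. Tang, L. Tran-Thanh, R. Singh, and F. Fang. Designing the game to play: Optimizing payoff structure in security games. arXiv:1805.01987, 2018.

N. N. Vorob'ev. The "attack–defense" game (in Russian). *Lietuvos Matematikos Rinkinys*, 8, 1968.

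W. Wang and M. Á. Carreira-Perpiñán. Projection onto the probability simplex: An efficient algorithm with a simple proof, and an application. arXiv:1309.1541, 2013.

## A Proof of Theorem 3

Equations (3) and (4) use only the order of the gains, $d_i>0$ and $m\ge0$, so they remain valid. Let $u=\max\{v,-\ell_j\}$.

The distribution $p^*$ guarantees $v$ by (3). The point mass at $j$ earns $g_j-d_jz_j\ge-\ell_j$ against every $z\in\Delta_m$. The strategy named in the theorem therefore guarantees $u$.

For the upper bound, put $z_i=(g_i-u)^+/d_i$. Since $u\ge-\ell_j\ge-\ell_i$, each $z_i$ lies in $[0,1]$. Since $u\ge v$, identity (4) gives $\sum_iz_i\le m$. As $m\le n$, we can raise coordinates of $z$ to obtain some $z'\in\Delta_m$. Then, for every $p\in\Delta_1$,
$$\mathrm{Obj}(p,z')\le\sum_{i\in[n]}p_i(g_i-d_iz_i)=\sum_{i\in[n]}p_i\min\{g_i,u\}\le u.\qquad∎$$
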